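# On the Exact Solvability of (Mergeable) Sum of Radii Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sum of radii clustering ($k$-MSR), one splits $n$ points into at most $k$ clusters of minimum total radius. The problem is W[2]-hard in weighted graphs. Under mergeable constraints such as fairness, the general-purpose algorithms in the literature are approximate and take time exponential in $k$. We show that both obstacles disappear once a center may lie inside an edge.

We consider *additive* mergeable constraints, given by an oracle for a subadditive integer penalty on clusters and a polynomially bounded budget. They include every condition on individual clusters that is preserved by disjoint unions. Under any such constraint, and with $k$ part of the input, we solve $k$-MSR exactly in deterministic polynomial time in three settings:

- networks with arbitrary edge lengths and centers on edges;
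- unweighted graphs with centers at vertices;
- Euclidean space of fixed dimension, in the real RAM model.

In general metrics this gives a polynomial-time 2-approximation for both sum of radii and sum of diameters under the same constraints. For diameters, the factor is optimal unless P = NP.

For $N$-vertex weighted graphs with centers at vertices, we give an exact $N^{O(\Gamma q)}$-time algorithm when the edge lengths occupy $q$ dyadic scales and the penalty depends only on the counts of $\Gamma$ point types. We complement these results with oracle lower bounds.

## 1 Introduction

The approximability of unconstrained $k$-MSR is now well understood. Grandoni, Gupta and Yadav [15] gave a PTAS, and Feng et al. [11] gave a deterministic one with running time $n^{O(\log(1/\varepsilon))}$. In the other direction, Gadekar [12] proved that the problem is W[2]-hard in $k$ and has no efficient parameterized approximation scheme unless W[2] = FPT.

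Much less is known under *mergeable* constraints [1], for which uniting two clusters never destroys feasibility. A sequence of algorithms running in time $f(k,\varepsilon)\,\mathrm{poly}(n)$ lowered the ratio from $6+\varepsilon$ [8] to $4+\varepsilon$ [2], $8/3+\varepsilon$ [12] and $2+\varepsilon$ [16]. Polynomial-time constant-factor algorithms have been given for particular constraints [7, 20].

Gadekar's paper exhibits two different obstacles. His hardness reduction uses edges of lengths $1,2,\dots,2^{k-1}$. His algorithm loses a factor $4/3$ when it replaces overlapping balls by a single ball. He shows that this loss can occur, and avoids it only when given a subroutine that assigns points to overlapping balls. In both places, a center that would make merging free is missing, because it would lie inside an edge. This suggests the following question.

**Question 1.** *If centers can be placed along shortest paths, can $k$-MSR be solved exactly in polynomial time, even under mergeable constraints and with no assignment subroutine?*

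**Additive mergeable constraints.** A *penalty* is a function $\pi$ from nonempty sets of points to $\mathbb Z_{\ge0}$ with
$$\pi(C\cup C')\le\pi(C)+\pi(C')\qquad\text{for disjoint } C,C'.$$
Given a budget $b\in\mathbb Z_{\ge 0}$, a clustering is feasible if its clusters have total penalty at most $b$. We call $(\pi,b)$ an *additive* constraint, and access $\pi$ only through an oracle.

Any condition on individual clusters that is preserved by disjoint unions is additive: charge 0 to the clusters that satisfy it, charge 1 to the others, and set $b=0$. This covers every example listed in [12], including balance, $\ell$-diversity, lower bounds, and $(\alpha,\beta)$-fairness with any number of overlapping groups. Positive budgets express global conditions, such as allowing at most $b$ unfair clusters.

Our main result answers Question 1 for all additive constraints. A *network* is a connected graph with positive rational edge lengths, in which every point on an edge is an admissible center. This is Hakimi's classical model [17].

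**Theorem 1.** *Under any additive constraint $(\pi,b)$, an optimal solution to $k$-MSR can be computed deterministically in each of the following settings.*

1. *The points are vertices of a network. The time is polynomial in the input length and $b$.*
2. *The points are vertices of a connected unweighted graph, and centers are vertices. The time is polynomial in the input length and $b$.*
3. *The points lie in $\mathbb R^D$, and centers are arbitrary. The time is $n^{O(D)}\mathrm{poly}(b)$ on a real RAM with square roots.*

Part 1 applies to the very graphs on which [12] proves hardness. Part 2 removes the restriction in the algorithm of Behsaz and Salavatipour [6], which is for the unconstrained problem without singleton clusters. Since every finite metric is a network, we also obtain a guarantee for the standard model, in which centers are input points.

**Corollary 2.** *For any finite metric and additive constraint $(\pi,b)$, one can compute deterministically, in time polynomial in the input length and $b$, a feasible clustering that is a 2-approximation for both the sum of radii and the sum of diameters.*

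For radii, this replaces the FPT running time of [12, 16] by a polynomial one. For diameters, no smaller constant is possible in polynomial time unless P = NP, even without constraints [9].

We next return to weighted graphs with centers at vertices. The *number of scales* $q$ of a graph is the number of distinct values $\lfloor\log_2\ell(e)\rfloor$ over its edge lengths $\ell(e)$. The scales may be arbitrarily far apart. A penalty has $\Gamma$ *types* if the points are divided into $\Gamma$ classes and $\pi(C)$ depends only on how many points of each class $C$ contains. The unconstrained problem and uniform lower bounds have one type. Fairness with $g$ groups has at most $2^g$.

**Theorem 3.** *Consider a connected $N$-vertex graph with $q$ scales, with centers at vertices, and an additive constraint with $\Gamma$ types. Then $k$-MSR can be solved exactly and deterministically in time $N^{O(\Gamma q)}$ times a polynomial in the input length and $b$.*

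Hence an unbounded number of scales, as in Gadekar's reduction, is necessary for the unconstrained problem to be hard. Our last theorem shows that the restrictions in Theorems 1 and 3 cannot simply be dropped.

**Theorem 4.** *The following hold with centers at vertices.*

1. *With edge lengths in $\{1,2\}$, $k=2$ and $b=0$, any approximation ratio below $4/3$ under arbitrary additive constraints requires $2^{\Omega(n)}$ oracle calls.*
2. *For mergeable constraints given only by a feasibility oracle on entire clusterings, an exact algorithm requires $2^{\Omega(n)}$ calls, even when the points lie on an unweighted path.*
3. *Unconstrained $k$-MSR is W[2]-hard parameterized by $q$.*

*Parts 1 and 2 also hold for randomized algorithms with success probability $2/3$.*

Part 3 is a restatement of the hardness result in [12]. Table 1 summarizes the algorithmic results. The constants in our exponents are very large, so these results classify the problems and are not practical algorithms.

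| Setting | Earlier work | This paper (additive constraints) |
|---|---|---|
| Networks | $2+\varepsilon$, FPT in $k$, via [16] | exact, polynomial |
| Unweighted graphs | exact, if unconstrained and without singletons [6] | exact, polynomial |
| $\mathbb R^D$, fixed $D$ | $1+\varepsilon$, FPT in $k$ [10] | exact, polynomial (real RAM) |
| General metrics, radii | $2+\varepsilon$, FPT in $k$ [16] | 2, polynomial |
| General metrics, diameters | $1+\varepsilon$, FPT in $k$ [16] | 2, polynomial |
| $q$ scales, $\Gamma$ types | PTAS, if unconstrained [11, 15] | exact, $N^{O(\Gamma q)}$ |

*Table 1. Results for polynomially bounded $b$.*

**Techniques.** Earlier dynamic programs for $k$-MSR recurse on nested regions. A region must then remember the optimal balls that were cut at its ancestors, and controlling their number is a central difficulty in [11, 15].

Our subproblems are overlapping metric balls, and they inherit nothing. We break ties so that the optimum is unique. Its restriction to a ball is then determined by the few clusters crossing that ball's boundary. To solve a large ball, we partition it into small parts. On each part we *copy* the solution of a smaller ball that contains the part. The partition is used only to combine solutions and is then forgotten, so no error or bookkeeping accumulates across scales.

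### 1.1 Further Related Work

**Exact algorithms.** Gibson et al. [13] solve unconstrained $k$-MSR in time $n^{O(\log n\log\Phi)}$, where $\Phi$ is the aspect ratio. Banerjee et al. [3] improve this to $n^{O(\log n\log\log n+\log\Phi)}$. Theorem 3, applied to a complete graph, gives $n^{O(1+\log\Phi)}$. The unconstrained problem is polynomial in fixed Euclidean dimension, provided costs can be compared [14], and on perturbation-stable instances [21].

**Ideas we use.** Cutting along a sphere that crosses few optimal clusters, and guessing those clusters, goes back to [13]. The disjointness of optimal balls in unweighted graphs is used in [6] and in work on broadcast domination [18]. A constant bound on the number of large neighboring clusters appears for sum of diameters in [4].

Our partition lemma uses the exponentially distributed radii of Bartal [5]. It is close in spirit to the partitions of Feng et al. [11], who also charge skipped radii to captured balls and derandomize with a hitting set. We prove the version we need in full.

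**Organization.** Section 2 fixes notation. Section 3 gives one algorithm for instances with a sparse optimum, and derives Theorems 1 and 3 and Corollary 2 from it. Section 4 proves Theorem 4. The partition lemma is proved in Appendix A.

## 2 Preliminaries

The input is a set $X$ of $n\ge2$ distinct points in a metric space $(M,d)$, where $M$ is the set of admissible centers. For nonempty $C\subseteq X$, let
$$\mathrm{rad}(C)=\min_{c\in M}\max_{p\in C}d(c,p).$$
A *clustering* is a partition of $X$ into at most $k$ nonempty sets, where $1\le k\le n$. Its cost is the sum of their radii. By subadditivity, a feasible clustering exists exactly when $\pi(X)\le b$, and we assume this.

For $x\in X$, write $\mathsf{ball}(x,\rho)=\{p\in X:d(x,p)\le\rho\}$ and $R(x)=\{d(x,p):p\in X\}$. A set *crosses* a ball if it meets the ball and is not contained in it.

Merging clusters preserves feasibility, which gives the following.

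**Observation 1.** *If $C_1,\dots,C_t$ are distinct clusters of an optimal clustering, then*
$$\sum_i\mathrm{rad}(C_i)\le\mathrm{rad}\Big(\bigcup_iC_i\Big).$$
*If $t\ge2$ and the clustering has the fewest clusters among optimal ones, the inequality is strict.*

We use one external result.

**Theorem 5** (Linial, Luby, Saks and Zuckerman [19]). *Given integers $H,n$ and $\varepsilon\in(0,1)$, one can deterministically construct, in time $\mathrm{poly}(Hn/\varepsilon)$, a subset of $[H]^n$ that meets every product set $A_1\times\dots\times A_n\subseteq[H]^n$ of size at least $\varepsilon H^n$.*

## 3 Exact Algorithms

**Definitions.** We reduce all our settings to one problem.

**Definition 1** (Ball assignment). An instance consists of:

- a metric $(X,d)$ whose points have types in $[\Gamma]$;
- integers $k$ and $b$;
- a list $\mathcal B$ of $m$ subsets of $X$, called *labels*, each with a number $r_B\ge\mathrm{diam}(B)/2$;
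- for each label $B$, a function $\pi_B$ from nonempty subsets of $B$ to $\mathbb Z_{\ge0}\cup\{\infty\}$.

Each $\pi_B$ is subadditive on disjoint sets. The value $\pi_B(C)$ depends only on the *count vector* of $C$, which lists its number of points of each type.

An *assignment* is a map $\sigma:X\to\mathcal B$ with $p\in\sigma(p)$ for all $p$. Its *clusters* are the nonempty preimages. A cluster $C$ with label $B$ has *radius* $r_B$ and *load* $(1,\pi_B(C))$. The assignment is *feasible* if its total load is at most $(k,b)$ in both coordinates.

Number the pairs $(p,B)$ by distinct integers $\iota(p,B)\in[nm]$. The *weight* of an assignment is
$$w(\sigma)=\Big(\sum_{B\text{ used by }\sigma}r_B,\ \ \sum_{p}2^{\iota(p,\sigma(p))}\Big).$$
Weights are compared lexicographically. Distinct assignments have distinct weights, and we let $\sigma^*$ be the lightest feasible one.

**Definition 2** (Sparsity). For an integer $\kappa\ge1$, we say that $\sigma^*$ is *$\kappa$-sparse* if the following hold for all $x\in X$ and $\rho>0$.

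- **(S1)** The clusters contained in $\mathsf{ball}(x,\rho)$ have total radius at most $\rho$.
- **(S2)** At most $\kappa$ clusters of radius greater than $\rho$ meet $\mathsf{ball}(x,\rho)$.

**Theorem 6.** *Given $\kappa$ and an instance in which $\sigma^*$ exists and is $\kappa$-sparse, one can find $\sigma^*$ deterministically with $(nm)^{O(\Gamma\kappa)}\mathrm{poly}(b)$ operations and penalty evaluations.*

**Overview.** Sections 3.1 to 3.3 prove Theorem 6. In them we assume that $\sigma^*$ is $\kappa$-sparse and put $K=\kappa+12$. Sections 3.4 and 3.5 establish sparsity in our settings.

### 3.1 Subproblems on Overlapping Balls

A *state* is a tuple $(x,\rho,\mathcal C,s)$. Here $x\in X$, $\rho\in R(x)$, $\mathcal C$ is a set of at most $K$ labels, and $s$ gives a count vector $s_B$ for each $B\in\mathcal C$. The state has *radius* $\rho$ and *domain* $\mathsf{ball}(x,\rho)$.

A *fragment* for this state is a map $\tau$ from the domain to $\mathcal B$ such that $p\in\tau(p)$ for all $p$, and the preimage of each $B\in\mathcal C$ has count vector $s_B$. Its load and weight are defined as for assignments, except that labels in $\mathcal C$ contribute neither load nor radius. Every point of the domain contributes to the second coordinate of the weight.

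A state is *true* if both of the following hold:

- $\mathcal C$ consists exactly of the labels whose clusters under $\sigma^*$ cross the domain;
- each $s_B$ is the count vector of the part of that cluster inside the domain.

The restriction of $\sigma^*$ to the domain of a true state is a fragment for it.

**Lemma 1.** *Let $\tau^*$ be the restriction of $\sigma^*$ to the domain of a true state. Every other fragment $\tau$ for this state whose load is at most that of $\tau^*$ has $w(\tau)>w(\tau^*)$.*

*Proof.* Let $\sigma$ agree with $\tau$ on the domain and with $\sigma^*$ elsewhere. Each label in $\mathcal C$ receives the same count vector under $\sigma$ as under $\sigma^*$, so its load is unchanged.

The other clusters of $\sigma$ come from clusters of $\tau$ and from clusters of $\sigma^*$ that avoid the domain. Two of these are united if they have the same label. By subadditivity, this increases neither load nor weight. Hence $\sigma$ is feasible, and
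$$w(\sigma)\le w(\sigma^*)-w(\tau^*)+w(\tau).$$
Since $\sigma\ne\sigma^*$, we have $w(\sigma)>w(\sigma^*)$, and the claim follows. ∎

True states exist around every point and at every scale.

**Lemma 2.** *For every $z\in X$ and $\rho>0$, there is a true state of radius at most $\rho/2$ whose domain contains $\mathsf{ball}(z,\rho/4)$.*

*Proof.* Consider the clusters that meet $\mathsf{ball}(z,\rho/2)$. By (S2), at most $\kappa$ of them have radius greater than $\rho/2$. The others lie in $\mathsf{ball}(z,3\rho/2)$, so by (S1) their diameters sum to at most $3\rho$.

A set $C$ crosses $\mathsf{ball}(z,t)$ only for $t$ in an interval of length at most $\mathrm{diam}(C)$. Averaging over $t\in[\rho/4,\rho/2]$ gives a value $t$ at which at most 12 of the smaller clusters cross. So at most $K$ clusters cross $\mathsf{ball}(z,t)$. Round $t$ down to an element of $R(z)$, which does not change the ball. ∎

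### 3.2 Partitions That Split Few Clusters

The next lemma is proved in Appendix A.

**Lemma 3.** *Given $(X,d)$ and $\Delta>0$, one can deterministically compute $n^{O(1)}$ partitions of $X$, in $n^{O(1)}$ time, such that every part lies in some $\mathsf{ball}(v,\Delta)$ and the following holds. Let $\mathcal S$ be any family of disjoint nonempty subsets of $X$ such that*

- *(a) the diameters of its sets sum to at most $8\Delta$, and*
- *(b) for every $v\in X$, the diameters of its sets meeting $\mathsf{ball}(v,\Delta)$ sum to at most $\Delta/8$.*

*Then, in one of the partitions, every set of $\mathcal S$ lies within a single part.*

For $\rho>0$, a *candidate partition* of $\mathsf{ball}(x,\rho)$ is formed as follows. List at most 63 balls $\mathsf{ball}(z,t)$ with $z\in X$ and $t\in R(z)$. After them, list the parts of one partition from Lemma 3 with $\Delta=\rho/4$. Put each point of $\mathsf{ball}(x,\rho)$ into the first listed set that contains it. There are $n^{O(1)}$ candidate partitions.

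**Lemma 4.** *For every true state with domain $\mathsf{ball}(x,\rho)$ and $\rho>0$, some candidate partition has both of these properties.*

1. *Each part lies in the domain of a true state of radius less than $\rho$.*
2. *At most $64K$ clusters of $\sigma^*$ meet $\mathsf{ball}(x,\rho)$ without lying in a single part.*

*Proof.* For each $z\in X$, let $Y_z$ be the domain given by Lemma 2. Start with the family $\mathcal S$ of clusters contained in $\mathsf{ball}(x,\rho)$. By (S1), their diameters sum to at most $2\rho=8\Delta$.

While some point $v$ violates condition (b) of Lemma 3, list $Y_v$ and delete from $\mathcal S$ all clusters that meet $Y_v$. Each round deletes diameters summing to more than $\rho/32$, so there are at most 63 rounds. Lemma 3 then supplies a partition that splits no remaining member of $\mathcal S$. Append its parts to the list.

Every listed set lies in some $Y_v$, which proves property 1.

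For property 2, consider a cluster that meets $\mathsf{ball}(x,\rho)$ and crosses neither this ball nor any listed $Y_v$. If it meets a listed $Y_v$, it lies in the part formed by the first such ball. Otherwise it remains in $\mathcal S$ and again lies in one part. Each of the at most 64 balls in question is crossed by at most $K$ clusters. ∎

### 3.3 The Dynamic Program

For each state and each integer pair $a$ with $(0,0)\le a\le(k,b)$, we keep a table entry, initially empty. *Offering* a fragment means storing it in each entry of its state for which its load is at most $a$, unless that entry already holds a lighter fragment.

**Algorithm 1.** Process the states in order of increasing radius. For a state of radius 0, the domain is one point, and we offer all its fragments. For a state $(x,\rho,\mathcal C,s)$ with $\rho>0$, do the following for every candidate partition of its domain and every set of labels $\mathcal D\supseteq\mathcal C$ with $|\mathcal D|\le64K$.

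1. For each part $P$, collect its *options*. An option is the restriction to $P$ of a stored fragment whose state has radius less than $\rho$ and whose domain contains $P$.
2. Give each option a *signature*. It consists of the count vector assigned to each label in $\mathcal D$, and the total load of the option's clusters with labels outside $\mathcal D$.
3. Give each option a *price*. This is its weight with the radii of the labels in $\mathcal D$ omitted.
4. Choose one option per part, adding signatures and prices. For each total signature with load at most $(k,b)$, find a choice of minimum total price. This is a knapsack computation over the parts.
5. Each choice found defines a map on the domain. If it is a fragment for the state, offer it.

Finally, take a state with domain $X$ and $\mathcal C=\emptyset$, and output the lightest fragment stored for it.

*Proof of Theorem 6.* We show by induction on the radius that, for every true state, the restriction $\tau^*$ of $\sigma^*$ is stored in the entry indexed by its own load. By Lemma 1, it suffices to show that $\tau^*$ is offered. This is clear for radius 0.

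For positive radius, take the partition from Lemma 4. Let $\mathcal D$ be the set of labels of the clusters counted in property 2. It contains $\mathcal C$. By property 1 and induction, the restriction of $\tau^*$ to each part is an option.

Step 4 therefore finds a choice $\tau$ with the same total signature as these restrictions and no larger total price. We compare $\tau$ with $\tau^*$.

- The labels in $\mathcal D$ receive the same count vectors under both maps. So $\tau$ is a fragment, and the labels in $\mathcal D\setminus\mathcal C$ contribute equal loads and radii to both.
- Under $\tau^*$, each label outside $\mathcal D$ occurs in at most one part. The signature and price therefore record the contribution of these labels exactly.
- Under $\tau$, such a label may occur in several parts. By subadditivity, the signature and price can only overestimate its contribution.

Thus the load of $\tau$ is at most that of $\tau^*$, and $w(\tau)\le w(\tau^*)$. Lemma 1 gives $\tau=\tau^*$, which completes the induction.

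A state with domain $X$ and $\mathcal C=\emptyset$ is true, and all fragments stored for it are feasible assignments. So the output is $\sigma^*$.

The numbers of states, sets $\mathcal D$, options and signatures are each at most $(nm)^{O(\Gamma\kappa)}(b+1)$. There are $n^{O(1)}$ candidate partitions per state. The running time follows. ∎

### 3.4 Networks, Unweighted Graphs and Euclidean Space

The three settings of Theorem 1 share the following property.

**(G)** If $u,v\in M$ and $s,t\ge0$ satisfy $d(u,v)\le s+t$, then some $z\in M$ has $d(u,z)\le s$ and $d(z,v)\le t$.

To see this, take $z$ on a shortest path from $u$ to $v$. In an unweighted graph, (G) holds for integers $s$ and $t$, and all radii are integers.

**Lemma 5.** *In each setting of Theorem 1, one can compute a list of balls of $M$ that contains a minimum enclosing ball of every nonempty $C\subseteq X$. The size of the list and the time are polynomial in settings 1 and 2, and $n^{O(D)}$ in setting 3.*

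*Proof.* In an unweighted graph, list all vertices as centers, with their distances to points of $X$ as radii. In $\mathbb R^D$, the minimum enclosing ball of a set is that of a subset of at most $D+1$ of its points.

In a network, consider the point at offset $t$ on an edge $uv$ of length $\ell$. Its largest distance to $C$ is
$$\max_{p\in C}\ \min\{t+d(u,p),\ \ell-t+d(v,p)\}.$$
This function of $t$ is continuous and piecewise linear with slopes $\pm1$. Its minimum occurs at an endpoint, or at a solution of $t+d(u,p)=\ell-t+d(v,p')$ with $p,p'\in X$. So each edge contributes at most $n^2+2$ centers, each with at most $n$ radii. ∎

**Lemma 6.** *In each setting of Theorem 1, take an optimal clustering with the fewest clusters. Every minimum enclosing ball of a cluster $C$ meets $X$ exactly in $C$.*

*Proof.* Suppose that such a ball, with center $c$ and radius $r$, contains a point of another cluster $C'$. Let $C'$ have center $c'$ and radius $r'$. Then $d(c,c')\le r+r'$.

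By (G), some $z$ satisfies $d(c,z)\le r'$ and $d(z,c')\le r$. All of $C\cup C'$ is within distance $r+r'$ of $z$. This contradicts the strict inequality in Observation 1. ∎

**Lemma 7.** *In each setting of Theorem 1, every optimal clustering satisfies (S1), and satisfies (S2) with $\kappa=2$.*

*Proof.* Condition (S1) follows from Observation 1, using $x$ as a center.

For (S2), in an unweighted graph first replace $\rho$ by $\lfloor\rho\rfloor$. Suppose that three clusters with radii $r_1\ge r_2\ge r_3>\rho$ meet $\mathsf{ball}(x,\rho)$. Let $c_1$ be a center of the first. Then
$$d(c_1,x)\le r_1+\rho=(r_2+\rho)+(r_1-r_2).$$
By (G), some $z$ has $d(c_1,z)\le r_2+\rho$ and $d(z,x)\le r_1-r_2$.

The first cluster is within distance $r_1+r_2+\rho$ of $z$. The other two are within distance $\rho+2r_2$ of $x$, and hence also within $r_1+r_2+\rho$ of $z$. This radius is less than $r_1+r_2+r_3$, contradicting Observation 1. ∎

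*Proof of Theorem 1.* Build a ball assignment instance with $\Gamma=1$. For each ball listed in Lemma 5, let its intersection $B$ with $X$ be a label, and let $r_B$ be the ball's radius. Define
$$\pi_B(C)=\begin{cases}\pi(B)&\text{if }|C|=|B|,\\ \infty&\text{otherwise.}\end{cases}$$
This function depends only on $|C|$. It is subadditive, because two disjoint nonempty subsets of $B$ both have value $\infty$.

Every feasible assignment gives a feasible clustering whose cost is at most the assignment's total radius. Conversely, by Lemmas 5 and 6, some optimal clustering arises from an assignment with total radius equal to its cost.

Hence the clusters of $\sigma^*$ form an optimal clustering, and $r_B=\mathrm{rad}(C)$ for each cluster $C$ with label $B$. By Lemma 7, $\sigma^*$ is 2-sparse, so Theorem 6 finds it. In settings 1 and 2, all numbers involved are rationals of polynomial bit length. ∎

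*Proof of Corollary 2.* View the metric as a network on the complete graph. Write $\mathrm{rad}_{\rm net}$ for the radius with centers on edges, and $\mathrm{rad}_X$ for the radius with centers in $X$. Every cluster satisfies
$$\mathrm{rad}_{\rm net}(C)\le\mathrm{rad}_X(C)\le\mathrm{diam}(C)\le2\,\mathrm{rad}_{\rm net}(C).$$
All three objectives have the same feasible clusterings. So an optimal clustering for $\mathrm{rad}_{\rm net}$, computed by Theorem 1, is within a factor 2 of optimal for the other two. ∎

### 3.5 Graphs with Few Scales

With centers restricted to vertices, optimal balls may overlap. Theorem 6 still applies when the penalty has few types, because it tracks the count vectors of crossing clusters. It remains to bound the sparsity.

**Lemma 8.** *In a graph with $q$ scales, every optimal clustering satisfies (S1), and satisfies (S2) with $\kappa=12q+3$.*

*Proof.* Condition (S1) again follows from Observation 1. Let $C_1,\dots,C_t$ meet $\mathsf{ball}(x,\rho)$, with centers $c_i$ and radii $r_1\ge\dots\ge r_t>\rho$.

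*The radii decrease geometrically.* The clusters $C_i,\dots,C_t$ lie within distance $\rho+2r_i<3r_i$ of $x$. Observation 1 gives $\sum_{j\ge i}r_j<3r_i$, and therefore
$$r_{i+5}<r_i/2\qquad\text{whenever } i+5\le t. \tag{1}$$

*Each radius forces a long edge.* Fix $i\le t-3$ and a shortest path from $c_i$ to $x$. Its length is at most $r_i+\rho$. Let $\eta_i$ be the length of its longest edge, or 0 if it has none.

Let $z$ be the first vertex on the path at distance at least $r_{i+1}+\rho$ from $c_i$, or $z=x$ if there is no such vertex. Then
$$d(c_i,z)\le r_{i+1}+\rho+\eta_i,\qquad d(z,x)\le r_i-r_{i+1}.$$
So all of $C_i,\dots,C_{i+3}$ lie within distance $r_i+r_{i+1}+\rho+\eta_i$ of $z$. Observation 1 gives $r_{i+2}+r_{i+3}\le\rho+\eta_i$. Since $r_{i+3}>\rho$ and $\eta_i\le r_i+\rho$, we obtain
$$r_{i+2}<\eta_i<2r_i. \tag{2}$$

*Counting scales.* If $i+12\le t-3$, then (1) and (2) give
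$$\eta_{i+12}<2r_{i+12}<r_{i+2}/2<\eta_i/2.$$
If $t\ge12q+4$, the edge lengths $\eta_1,\eta_{13},\dots,\eta_{12q+1}$ would lie in $q+1$ different scales. Hence $t\le12q+3$. ∎

*Proof of Theorem 3.* For each vertex $c$ and point $p\in X$, create a label $B$ consisting of the points within distance $d(c,p)$ of $c$. Set $r_B=d(c,p)$ and $\pi_B=\pi$. There are at most $N^2$ labels.

A feasible assignment gives a feasible clustering of no larger cost. Conversely, label the clusters of an optimal clustering by minimum enclosing balls, uniting any clusters that receive the same label. This gives a feasible assignment whose total radius is at most the optimal cost.

So $\sigma^*$ gives an optimal clustering, and its label radii equal its cluster radii. Apply Lemma 8 and Theorem 6. ∎

## 4 Limits of Exact Solvability

*Proof of Theorem 4.*

**Part 1.** We use two overlapping balls, as in the tight example of [12]. The vertices are $u,c,c',u'$ and a set $Z$ of size $n-4$, and all of them are points. The edges $uc$ and $cz$ for $z\in Z$ have length 2. The edges $u'c'$ and $c'z$ for $z\in Z$ have length 1. Every vertex is at distance at least 4 from $u$ or from $u'$, so $\mathrm{rad}(X)\ge4$.

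Choose $Z'\subseteq Z$ uniformly at random and let $C=\{u,c\}\cup Z'$. Give penalty 0 to $C$, $X\setminus C$ and $X$, and penalty 1 to every other set. This penalty is subadditive.

With $b=0$, the only feasible clusterings are $\{X\}$ and $\{C,X\setminus C\}$. The latter costs at most 3, using centers $c$ and $c'$. An algorithm with ratio below $4/3$ must therefore output it.

A query other than $X$ has answer 0 for at most one value of $Z'$. So an algorithm making $Q$ queries succeeds with probability at most $(Q+1)/2^{n-4}$.

**Part 2.** Let $t$ be even. On a path, place $t$ pairs of adjacent points, with distance $2t$ between consecutive pairs. Set $k=n=2t$. A clustering *joins* a pair if its two points share a cluster.

Choose a uniformly random set $I$ of $t/2$ pairs. Declare a clustering feasible if it joins every pair in $I$, or joins more than $t/2$ pairs. Merging clusters preserves feasibility.

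Joining exactly the pairs in $I$ and leaving all other points as singletons costs $t/2$. A cluster meeting two different pairs has radius at least $t$. Without such clusters, the cost equals the number of joined pairs. So the optimum is unique and identifies $I$.

The answer to a query depends on $I$ only if the query joins exactly $t/2$ pairs. In that case the answer is positive for just one $I$. Hence $Q$ queries give success probability at most $(Q+1)/\binom{t}{t/2}$.

**Part 3.** The reduction in [12] produces a graph with edge lengths in $\{1,2,\dots,2^{k-1}\}$, and asks whether the optimum is at most $2^k-1$. If the graph is disconnected, join its components by edges of length $2^k$. This does not change the answer. The resulting graph has $q\le k+1$. ∎

In general metrics with centers at input points, our results leave a gap for sum of radii under additive constraints. The upper bound is 2, by Corollary 2, and the lower bound is $4/3$, by Theorem 4.

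## A Proof of Lemma 3

We carve out one ball around each point, with a radius that is the sum of two terms. The first term is drawn from a small sample space. We show that, for some outcome of the first terms, the successful second terms contain a product set of inverse-polynomial probability. Theorem 5 then finds one of them.

**Construction.** Identify $X$ with $[n]$, and put
$$L=\lceil\log_2n\rceil,\qquad h=2^L,\qquad u=\frac{\Delta}{8Lh}.$$
Given integers $t_v\in[0,8Lh]$ for $v\in X$, assign each point to the first $v$ whose ball $\mathsf{ball}(v,t_vu)$ contains it. This is a partition of $X$, and each part lies in a ball of radius $\Delta$.

Call $\{jh,\dots,(j+1)h-1\}$ *window $j$*. We define two distributions. Each picks a window index $J$ and then a uniform element of that window.

- For $f$, we have $J\le L$ and $\Pr[J\ge j]=2^{-j}$ for $0\le j\le L$.
- For $g$, we have $J\le4L$ and $\Pr[J\ge j]=4^{-j}$ for $0\le j\le4L$.

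Always $f+g<(5L+2)h\le8Lh$. We use radii $t_v=f_v+g_v$.

The variable $f$ is a function of a uniform element of the field of size $h^2$. Evaluating a random polynomial of degree at most four at $n$ distinct field elements gives 5-wise independent copies $(f_v)$. This sample space has size $h^{10}$.

The variable $g$ is a function of a uniform element of $[h^9]$. Take the vectors $(g_v)$ from the hitting set of Theorem 5, with $H=h^9$ and $\varepsilon=4^{-44000L}=n^{-O(1)}$.

The output consists of the partitions for all these pairs $(f_v),(g_v)$. It is computed in polynomial time.

**Notation.** Fix a family $\mathcal S$ satisfying (a) and (b). For $S\in\mathcal S$ and $v\in X$, define
$$e_{vS}=\min_{p\in S}\Big\lceil\frac{d(v,p)}{u}\Big\rceil,\qquad \ell_S=\Big\lceil\frac{\mathrm{diam}(S)}{u}\Big\rceil,\qquad I_{vS}=[e_{vS},\,e_{vS}+\ell_S).$$
For an integer $t$, the ball $\mathsf{ball}(v,tu)$ meets $S$ exactly when $t\ge e_{vS}$. If also $t\notin I_{vS}$, it contains $S$.

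Since $|\mathcal S|\le n\le h$, conditions (a) and (b) give
$$\sum_S\ell_S\le65Lh,\qquad\quad\sum_{S:\ e_{vS}\le8Lh}\ell_S\le2Lh\quad\text{for every }v. \tag{3}$$

**A product set of successful choices.** Fix $(f_v)$. We go through $v=1,\dots,n$, defining a set $A_v$ of allowed values for $g_v$. Along the way, sets of $\mathcal S$ become *settled*. Initially none is settled.

Call a value of $g$ *forbidden* for $v$ if $f_v+g\in I_{vS}$ for some set $S$ that is not yet settled. Let $p_v$ be the probability that $g$ is forbidden for $v$.

- If $p_v\le1/2$, let $A_v$ contain all values that are not forbidden, and put $j_v=0$.
- If $p_v>1/2$, let $j_v$ be the first window with at most $h/2$ forbidden values. Let $A_v$ contain the values in that window that are not forbidden. By (3), at most $2Lh$ values are forbidden, so such a window exists with $j_v\le4L$.

Then $v$ settles every unsettled $S$ with $e_{vS}\le f_v+j_vh$.

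Suppose that $g_v\in A_v$ for all $v$. Fix $S\in\mathcal S$, and let $v$ be the first point whose ball meets $S$. The ball of a point that settles $S$ meets $S$, so $S$ was unsettled when $v$ was reached. Thus $t_v\notin I_{vS}$, and the ball of $v$ contains $S$. No earlier ball meets $S$, so $S$ lies in a single part.

It remains to show that $\prod_v\Pr[g\in A_v]\ge\varepsilon$ for some $(f_v)$.

In the first case above, $\Pr[g\in A_v]=1-p_v\ge4^{-p_v}$. In the second case,
$$\Pr[g\in A_v]\ge\tfrac12\cdot\tfrac34\cdot4^{-j_v}\ge4^{-j_v-2p_v}.$$

The windows before $j_v$ contain at least $j_vh/2$ forbidden values. Each of these values is forbidden by a set that $v$ settles. A set $S$ forbids at most $\ell_S$ values for $v$, and is settled only once. So (3) gives $\sum_vj_v\le130L$, and therefore
$$\prod_v\Pr[g\in A_v]\ \ge\ 4^{-130L-2\sum_vp_v}. \tag{4}$$

**Choosing the first terms.** We bound the expectation of $\sum_vp_v$ over the 5-wise independent $(f_v)$.

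For every integer $s\ge0$, we have $\Pr[f=s]\le2\cdot2^{-s/h}/h$ and $\Pr[g=s]\le4\cdot4^{-s/h}/h$. For independent $f$ and $g$, it follows that
$$\Pr[f+g=t]\le\frac8{h^2}\,2^{-t/h}\sum_{s\ge0}2^{-s/h}\le\frac{16}h\,2^{-t/h}.$$

Fix $S$, and put $y_v=\Pr[f\ge e_{vS}]$. If $e_{vS}\le Lh$, then $y_v\ge\frac12\,2^{-e_{vS}/h}$. Otherwise, $2^{-e_{vS}/h}\le1/n$. In both cases,
$$\Pr[f+g\in I_{vS}]\le\frac{16\,\ell_S}h\Big(2y_v+\frac1n\Big). \tag{5}$$

If $S$ is unsettled when $v$ is reached, then $f_{v'}<e_{v'S}$ for all $v'<v$. Let $Z_v$ count the points $v'<v$ with $f_{v'}\ge e_{v'S}$, and put $Y_v=\sum_{v'<v}y_{v'}$.

Conditioned on $f_v$, the variable $Z_v$ is a sum of 4-wise independent indicators with mean $Y_v$. Its fourth central moment is at most $Y_v+3Y_v^2$. Hence
$$\Pr[Z_v=0\mid f_v]\le\varphi(Y_v),\qquad\text{where }\varphi(Y)=\min\{1,4/Y^2\}\text{ and }\varphi(0)=1. \tag{6}$$

For each integer $i\ge0$, the values $y_v$ with $\lfloor Y_v\rfloor=i$ sum to at most 2. So
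$$\sum_vy_v\,\varphi(Y_v)\le2\sum_{i\ge0}\varphi(i)\le10.$$

Now bound $p_v$ by a union bound over the unsettled sets. By (5) and (6), the set $S$ contributes at most
$$\frac{16\,\ell_S}{h}\,(2\cdot10+1)=\frac{336\,\ell_S}{h}$$
to $\mathbb E\sum_vp_v$. By (3), $\mathbb E\sum_vp_v\le21840L$.

Some $(f_v)$ in the sample space attains this bound. For it, the right side of (4) is at least $4^{-43810L}\ge\varepsilon$. The hitting set therefore contains a vector with $g_v\in A_v$ for every $v$. The corresponding partition splits no member of $\mathcal S$. ∎
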